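# Steady state controllability of semilinear heat equations under positivity constraints: a weaker sufficient condition, and a characterization in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pighin and Zuazua proved that a semilinear heat equation can be steered between two steady states by nonnegative boundary controls if they are joined by a path of steady states with uniformly positive boundary values.

We weaken this hypothesis in every dimension. The boundary values need only be nonnegative and nontrivial, provided that of the target is bounded below by a positive constant on some open set. The path may also be interrupted by suitable phases of evolution under a constant control.

In one dimension, for initial and final steady states that are positive at the controlled endpoints, the resulting condition is also necessary. It is equivalent to an inequality between numbers of intersections with stationary barriers. This part requires a $W^{2,\infty}$ diffusion coefficient and an assumption on the stationary equation, which holds for $y_t-y_{xx}+f(y)=0$ with every $f\in C^1$.

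## 1. Introduction

Controls for parabolic equations usually oscillate, so a sign constraint changes the set of reachable targets. For transfers between steady states, the basic result is due to Pighin and Zuazua [12, Theorem 1.2], who built on the unconstrained theorem of Coron and Trélat [4]. It provides a nonnegative control in large time when the two states are joined by a path of steady states whose boundary values satisfy

$$\bar u^s\ge\nu>0\quad\text{a.e. on the control region, for all } s\in[0,1].\tag{1.1}$$

Their stair-case method has since been applied to monostable and bistable equations [13, 14], gene-flow models [10], quasilinear equations [11] and linear systems [8]. Obstructions are obtained in [10, 13, 14] from steady states which a solution cannot cross, by the comparison principle. In particular, Pouchol, Trélat and Zuazua [13] combine a phase of constant control with a path. They determine the intervals on which a bistable equation can be steered from all data in $[0,1]$ to its intermediate constant state.

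To our knowledge, no criterion has been available to decide whether one given steady state can be steered to another when no admissible path joins them. We first enlarge the sufficient condition of [12]. We then show that, in one dimension and under the assumptions stated below, the enlarged condition is also necessary and can be checked on the stationary equation alone.

### 1.1. Statement of the main results

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set of class $C^2$, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. We consider

$$\begin{cases}y_t-\operatorname{div}(A\nabla y)+b\cdot\nabla y+f(x,y)=0&\text{in }(0,T)\times\Omega,\\ y=u\mathbf 1_\Gamma&\text{on }(0,T)\times\partial\Omega,\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

As in [12], $A=A(x)$ is symmetric, uniformly elliptic and Lipschitz, $b=b(x)$ is Lipschitz, and $f\in C^1(\overline\Omega\times\mathbb R)$. Controls and solutions are bounded, and solutions are understood by transposition.

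Let $\mathscr S$ be the set of bounded steady states with the $L^\infty$ distance, and let $\bar u_v$ be the boundary value of $v\in\mathscr S$. We set

$$\begin{aligned}\mathscr S_+&=\{v\in\mathscr S:\ \bar u_v\ge0,\ \bar u_v\not\equiv0\},\\ \mathscr S_*&=\{v\in\mathscr S_+:\ \operatorname{ess\,inf}_{\Gamma'}\bar u_v>0\text{ for some nonempty open }\Gamma'\subset\Gamma\}.\end{aligned}$$

#### 1.1.1. Controllability along chains

**Definition 1.1.** Let $v,w\in\mathscr S$ have the same boundary value. We say that $v$ *falls onto* $w$ if every $L^\infty$-neighbourhood of $v$ contains an initial datum whose solution with control $\bar u_v$ is global and tends to $w$ in $L^\infty$.

A *chain* from $y_0$ to $y_1$ is a finite sequence $y_0=v_0,\dots,v_l=y_1$ in $\mathscr S_+$ such that, for each $i$, one of the following holds:

- $v_i$ and $v_{i+1}$ lie in the same connected component of $\mathscr S_+$;
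- $v_i\in\mathscr S_*$ and $v_i$ falls onto $v_{i+1}$.

**Theorem 1.2 (Controllability along chains).** *Let $y_0\in\mathscr S_+$ and $y_1\in\mathscr S_*$. If there is a chain from $y_0$ to $y_1$, then for every large $T$ some nonnegative $u\in L^\infty((0,T)\times\Gamma)$ steers (1.2) from $y_0$ to $y_1$.*

Already without falls, this contains [12, Theorem 1.2] and replaces (1.1) by $\bar u^s\ge0$, $\bar u^s\not\equiv0$ for $s<1$. The use of connecting orbits for control goes back at least to the work of Joly and Laurent [7] on wave equations.

**Remark 1.** Nontriviality cannot be dropped, even at a single point of the path. As in [12, Section 4], take the operator $-\Delta-\lambda$, where $\lambda$ is not a Dirichlet eigenvalue and exceeds the first one, $\mu_1$. Let $\varphi_1>0$ be the first eigenfunction and let $y_1$ be the steady state with boundary value $1$. Then

$$(\mu_1-\lambda)\int_\Omega y_1\varphi_1=-\int_\Gamma\partial_n\varphi_1>0,$$

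so $y_1$ is negative somewhere. Hence no nonnegative control steers $0$ to $y_1$, although $sy_1\in\mathscr S_*$ for $0<s\le1$.

#### 1.1.2. A necessary and sufficient condition in one dimension

Let $\Omega=(0,1)$, with $\Gamma=\{1\}$ or $\Gamma=\{0,1\}$. The stationary equation is

$$-(A\omega')'+b\omega'+f(x,\omega)=0.\tag{1.3}$$

We make the following assumption.

**(H)** For every $R>0$ there are $m<-R$ and $M>R$ with the following property. No solution of (1.3) on a subinterval of $[0,1]$, with values in $[m,M]$, has both a point where $|\omega|+|\omega'|\le R$ and a critical point where $\omega\in\{m,M\}$.

We check in the Appendix that (H) holds in each of these cases:

- $A$ is constant, $b=0$, and $f=f(y)$ is any $C^1$ function;
- $yf(x,y)\ge0$ for large $|y|$;
- all solutions of (1.3) extend to $[0,1]$, as when $f$ grows at most linearly.

A *barrier* is a maximal solution $\omega$ of (1.3), defined on a relatively open interval $J\subset[0,1]$, such that

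$$\omega\le0\ \text{ on }J\cap\Gamma,\qquad \omega=0\ \text{ on }J\cap(\partial\Omega\setminus\Gamma).$$

Barriers are allowed to blow up. Let $z(\eta)$ be the number of zeros of $\eta$ in the interior of its interval of definition, and put

$$D(\omega)=z(y_0-\omega)-z(y_1-\omega).$$

If $\omega$ blows up, we count zeros after cutting $J$ close to each blow-up point, at a place where $|\omega|$ is large. The difference does not depend on the cut (see Section 3). This convention matters only for oscillatory blow-up.

**Theorem 1.3 (Characterization of steady state controllability).** *Let $\Omega=(0,1)$, $A\in W^{2,\infty}$, and assume (H). Let $y_0,y_1$ be steady states which are positive on $\Gamma$. The following are equivalent:*

*(a) a nonnegative bounded control steers $y_0$ to $y_1$ in some finite time;*

*(b) $D(\omega)\ge0$ for every barrier $\omega$;*

*(c) there is a chain from $y_0$ to $y_1$.*

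*Moreover, each of the two states can be steered to the other if and only if they are joined by a path satisfying (1.1).*

In this setting, the hypothesis of [12] thus describes exactly the reversible transfers, and (b) describes all transfers.

#### 1.1.3. Explicit criteria

Let $\omega_p$ solve (1.3) with $\omega_p(0)=0$ and $\omega_p'(0)=p$.

**Corollary 1.** *In Theorem 1.3, let $\Gamma=\{1\}$. Assume that $\omega_p$ exists on $[0,1]$ for all $p$ between $y_0'(0)$ and $y_1'(0)$, and that the zeros of $p\mapsto\omega_p(1)$ in this range are simple. Number them $q_1,\dots,q_{2l}$, starting from $y_0'(0)$. Then (a) holds if and only if*

$$\#\{i\text{ odd}:\omega_{q_i}'(1)>h\}\ \ge\ \#\{i\text{ even}:\omega_{q_i}'(1)>h\}\quad\text{for all }h\in\mathbb R.\tag{1.4}$$

**Corollary 2.** *Consider $y_t=y_{xx}+y^3$ with $y(t,0)=0$ and $y(t,1)=u(t)\ge0$. Let $y_0,y_1$ be steady states which are positive at $x=1$. Then $y_0$ can be steered to $y_1$ if and only if $z(y_1)\le z(y_0)$.*

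For this equation, a path satisfying (1.1) exists only when $z(y_1)=z(y_0)$. Without the constraint, every steady state is reachable in any time, by a recent theorem of Lü and Wang [9].

The main point is the implication (b)⇒(c). We read (b) as the nonnegativity of a winding number in the plane of solutions of (1.3). A lemma on planar curves then divides an arc from $y_0$ to $y_1$ into admissible paths and pieces that can be bypassed by falls.

### 1.2. Orientation

- Section 2: proof of Theorem 1.2.
- Section 3: necessity of the barrier condition.
- Section 4: winding numbers and existence of falls.
- Section 5: sufficiency of the barrier condition.
- Section 6: proofs of the corollaries.
- Section 7: conclusions and open problems.
- Appendix: the planar lemma and assumption (H).

## 2. Controllability along chains

We use two known results.

**Lemma 2.1** ([12, Lemma 2.1]). *Let $\Gamma'\subset\Gamma$ be nonempty and open, and let $R>0$. There are $C,\delta>0$ with the following property. Let $\bar y$ be a solution on $(0,1)\times\Omega$ with control $\bar u$ and $\|\bar y\|_\infty\le R$, and let $\|\xi\|_\infty<\delta$. Then some control $u$, equal to $\bar u$ outside $\Gamma'$ and satisfying $\|u-\bar u\|_\infty\le C\|\xi\|_\infty$, steers $\bar y(0)+\xi$ to $\bar y(1)$.*

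The statement in [12] has $\Gamma'=\Gamma$. Its proof constructs a null control for the equation of $y-\bar y$, and applies unchanged to $\Gamma'$.

**Lemma 2.2** (Adolfsson–Escauriaza [1]). *Let $\Psi$ be a real solution, in a connected open set, of a homogeneous linear uniformly elliptic equation with Lipschitz leading coefficients and bounded lower order coefficients. Suppose that $\Psi$ vanishes continuously on an open $C^2$ portion of the boundary, and that $\nabla\Psi$ vanishes on a subset of this portion of positive surface measure. Then $\Psi\equiv0$.*

Write $v\rightsquigarrow w$ if nonnegative controls steer $v$ into every $L^\infty$-neighbourhood of $w$. This relation is transitive, by continuous dependence on the initial datum. The next proposition replaces the exact steps of the stair-case method by a control of finitely many modes, in the spirit of [4].

**Proposition 1.** *Every $v\in\mathscr S_+$ has a neighbourhood $\mathcal V$ in $\mathscr S_+$ such that $w'\rightsquigarrow w$ for all $w,w'\in\mathcal V$.*

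*Proof.* *Step 1.* **The unstable modes.** Choose $\nu>0$ such that $E=\{\bar u_v\ge2\nu\}$ has positive measure. Let

$$L=-\operatorname{div}(A\nabla\cdot)+b\cdot\nabla+f_y(x,v)$$

with Dirichlet conditions. Let $P$ be its spectral projection, of finite rank, for the eigenvalues of real part at most $1$. For $h\in L^\infty((0,1)\times E)$, let $Bh=\eta(1)$, where $\eta_t+L\eta=0$, $\eta(0)=0$, and $\eta$ has boundary value $h\mathbf 1_E$.

We claim that $PB$ maps onto $\operatorname{Ran}P$. Otherwise, some nonzero $\psi\in\operatorname{Ran}P^*$ is orthogonal to the range of $B$. By transposition, the conormal derivative of $e^{-tL^*}\psi$ vanishes a.e. on $E$ for $0<t<1$, hence for all $t$ by analyticity.

The elements of the complexification of $\operatorname{Ran}P^*$ with this property form a nonzero $L^*$-invariant subspace. We may therefore assume $L^*\psi=\lambda\psi$. The real and imaginary parts of $e^{\sqrt\lambda s}\psi(x)$ solve $(L^*-\partial_s^2)\Psi=0$ in $\Omega\times\mathbb R$. They vanish on the boundary, and their gradients vanish a.e. on $E\times\mathbb R$. Lemma 2.2 gives $\psi=0$, a contradiction.

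*Step 2.* **Contraction.** By Step 1, there is a bounded linear map $\xi\mapsto h_\xi$, from $L^\infty(\Omega)$ to $L^\infty((0,1)\times E)$, such that $P(e^{-L}\xi+Bh_\xi)=0$. Extend $h_\xi$ by zero for $t>1$. By the maximum principle and $L^2$–$L^\infty$ smoothing, the linear solution $\eta$ with datum $\xi$ and control $h_\xi$ satisfies

$$\|\eta(t)\|_\infty\le Ce^{-t}\|\xi\|_\infty .$$

Fix $\tau>1$ with $Ce^{-\tau}\le1/4$.

For $w\in\mathscr S_+$, let $y$ solve (1.2) with datum $w+\xi$ and control $\bar u_w+h_\xi\mathbf 1_E$. Then $y-w-\eta$ solves the linear equation with zero data and a source. Given $\varepsilon>0$, this source is bounded by $\varepsilon|y-w|$ as long as $w-v$ and $y-w$ are uniformly small. Hence, if $w$ is near $v$ and $\xi$ is small, the solution exists up to time $\tau$ and

$$\|y(\tau)-w\|_\infty\le\tfrac12\|\xi\|_\infty.$$

Boundary values of steady states are nontangential limits, so $\|\bar u_w-\bar u_v\|_\infty\le\|w-v\|_\infty$. Thus $\bar u_w\ge\nu$ on $E$ for $w$ near $v$, and the control is nonnegative for small $\xi$. Iteration gives $w+\xi\rightsquigarrow w$. ∎

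*Proof of Theorem 1.2.* The relation "$v\rightsquigarrow w$ and $w\rightsquigarrow v$" is an equivalence relation on $\mathscr S_+$. Its classes are open by Proposition 1, so each connected component lies in one class.

Suppose that $v\in\mathscr S_*$ falls onto $w$, with $\bar u_v\ge\nu>0$ on $\Gamma'$. Take a solution $\bar y$ as in Definition 1.1. If $\bar y(0)$ is close enough to $v$, then $|\bar y|\le\|v\|_\infty+1$ for $t\le1$, and Lemma 2.1 gives a nonnegative control from $v$ to $\bar y(1)$. Hence $v\rightsquigarrow w$.

It follows that $y_0\rightsquigarrow y_1$. Since $y_1\in\mathscr S_*$, Lemma 2.1 with $\bar y\equiv y_1$ allows us to reach $y_1$ exactly with a nonnegative control. The control $\bar u_{y_1}$ then keeps the state there. ∎

## 3. Necessity of the barrier condition

From now on, the assumptions of Theorem 1.3 are in force and $y_0\ne y_1$. Fix $r$ with $|y_i|+|y_i'|<r$ on $[0,1]$ for $i=0,1$. The regularity $A\in W^{2,\infty}$ is used only to apply the following theorem.

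**Lemma 3.1** (Sturm; Angenent [2]). *Let $\eta$ be a continuous solution of $\eta_t-(A\eta_x)_x+b\eta_x+c(t,x)\eta=0$ on $[0,T]\times[\alpha,\beta]$, with $c$ bounded and $\eta(0)\not\equiv0$. Assume that at each endpoint $\eta$ vanishes either for all $t$ or for no $t$.*

*For $t>0$, the number $z(\eta(t))$ is finite, nonincreasing, and at most the number of sign changes of $\eta(0)$. If $\eta(t_0)$ has a multiple zero in $[\alpha,\beta]$, then $z(\eta(t_2))<z(\eta(t_1))$ for $0<t_1<t_0<t_2$.*

We also use two elementary facts. First, the difference of two distinct solutions of (1.3) has only simple zeros. Second:

**(Z)** The number $z$ is constant along a path in $C^1[\alpha,\beta]$ of functions without multiple zeros, provided that at each endpoint either all or none of them vanish.

Near a blow-up point of a barrier, $|\omega|+|\omega'|>r$ and $|\omega|$ is unbounded. Applying (Z) to $(1-s)y_0+sy_1-\omega$ between two cuts at which $|\omega|>r$, we see that $D(\omega)$ is well defined.

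*Proof of (a)⇒(b).* *Step 1.* **Positive continuous controls.** Let $u\ge0$ steer $y_0$ to $y_1$ along the solution $y$. Choose continuous, strictly positive, uniformly bounded controls $u_k\to u$ a.e., with $u_k(0)=y_0|_\Gamma$. Let $\eta_k$ solve (1.2) with $f=0$, zero initial datum and control $u_k-u$. These functions are uniformly bounded and tend to zero pointwise in $(0,T]\times(0,1)$.

Cut $f$ off beyond the level $\|y\|_\infty+\sup_k\|\eta_k\|_\infty+1$, and let $y^k$ be the corresponding solution with datum $y_0$ and control $u_k$. Then $e_k=y^k-y-\eta_k$ has zero data and a source bounded by $C(|e_k|+|\eta_k|)$. Parabolic $L^p$ estimates give $e_k\to0$ uniformly. For large $k$, therefore, the $y^k$ are continuous, uniformly bounded solutions of the original equation, and $y^k(T)\to y_1$ pointwise in $(0,1)$.

*Step 2.* **Counting intersections.** Given a barrier $\omega$, make the cuts at points where $|\omega|>\sup_k\|y^k\|_\infty$. Lemma 3.1 gives

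$$z(y^k(T)-\omega)\le z(y_0-\omega).$$

The zeros of $y_1-\omega$ are simple, so the left side is at least $z(y_1-\omega)$ for large $k$. ∎

## 4. Winding numbers and falls

### 4.1. Truncation

Let $R\ge r$ be so large that $y_0,y_1\in(1/R,R)$ on $\Gamma$, and take $m,M$ from (H). Put $g=\chi(y)f(x,y)$, where $0\le\chi\le1$ is smooth, equals $1$ on $[m,M]$, and vanishes outside $[m-\delta,M+\delta]$. With $\rho=\exp(-\int_0^x b/A)$, the truncated equation is

$$\rho y_t=(\rho Ay_x)_x-\rho g(x,y).\tag{4.1}$$

Let $\mathcal P$ be the set of all its stationary solutions on $[0,1]$, with no boundary condition imposed. Each map

$$Z_x:\mathcal P\to\mathbb C,\qquad Z_x\omega=\omega'(x)+i\omega(x),$$

is a global coordinate, and the changes of coordinates are $C^1$ diffeomorphisms. We use the following notation.

- $\operatorname{wind}(\ell,\omega)$ is the winding number of a loop $\ell$ in $\mathcal P$ around $\omega\notin\ell$. By homotopy, it is the same in all the coordinates $Z_x$.
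- For paths with the same ends, $\beta-\gamma$ is $\beta$ followed by the reverse of $\gamma$.
- For $j=0,1$, $\sigma_j(v,w)$ is the path from $v$ to $w$ which is a straight segment in the coordinate $Z_j$.
- $\mathcal T$ is the closed set of all $\omega\in\mathcal P$ having a critical point in $[0,1]$ with value outside $(m,M)$. We put $\mathcal O=\mathcal P\setminus\mathcal T$.

**Lemma 4.1.** *If $\delta$ is small enough, then:*

*(i) $\sigma_0(y_0,y_1)$ and $\sigma_1(y_0,y_1)$ lie in $\mathcal O$;*

*(ii) loops in $\mathcal O$ have winding number zero around all points of $\mathcal T$;*

*(iii) an element of $\mathcal O$ with both boundary values in $(m,M)$ takes all its values in $(m,M)$, and so solves (1.3).*

*Proof.* Follow a solution of (1.3), in either direction, from a point where $|\omega|+|\omega'|\le r$. By (H) and compactness, there is $\kappa>0$, independent of the solution and of $\delta$, such that $|\omega'|\ge\kappa$ at the first point where $\omega\in\{m,M\}$, if there is one.

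Continue the solution beyond that point by the truncated equation. The function $p=\rho A\omega'$ satisfies $(p^2)'=2\rho^2Ag\,\omega'$. Thus $p^2$ varies by at most $C\delta$ as long as $\omega$ is monotone. For small $\delta$, it follows that $\omega'$ never vanishes afterwards. Hence $\omega\in\mathcal O$, which proves (i).

The set $\mathcal T$ is the union of two unbounded connected sets, the images of $[0,1]\times[M,\infty)$ and $[0,1]\times(-\infty,m]$ under $(x,c)\mapsto Z_x^{-1}(ic)$. This proves (ii). For (iii), consider the extrema of the function. ∎

For each $R$ we fix such a $\delta$.

**Lemma 4.2.** *Assume (b). For all large $R$, we have $D(\omega)\ge0$ for every $\omega\in\mathcal P$ such that $\omega\notin(1/R,R)$ at each point of $\Gamma$ and $\omega=0$ on $\partial\Omega\setminus\Gamma$.*

*Proof.* Otherwise there are such solutions $\omega_R$ with $D(\omega_R)<0$, along a sequence $R\to\infty$. Passing to subsequences, we extract maximal solutions $\omega^1,\omega^2,\dots$ of (1.3), with disjoint domains $J_i$, such that $\omega_R\to\omega^i$ in $C^1_{\rm loc}(J_i)$.

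At each stage, suppose that along a subsequence there are points $x_R\to x\notin\bigcup J_i$ at which $|\omega_R|+|\omega_R'|\le r$. A limit of the Cauchy data at $x_R$ defines the next maximal solution. Its domain is disjoint from the preceding ones, by uniqueness. The length of this domain is bounded below in terms of $r$, so the process stops.

Each $\omega^i$ is a barrier. Choose compact intervals $J_i'\subset J_i$ by cutting near the blow-up points, so that $\{|\omega^i|+|(\omega^i)'|\le r\}$ lies in the interior of $J_i'$ relative to $[0,1]$. By $C^1$ convergence, $J_i'$ contributes $D(\omega^i)\ge0$ to $D(\omega_R)$ for large $R$.

On the remaining intervals, $|\omega_R|+|\omega_R'|>r$ for large $R$, because the process has stopped. They contribute zero, by (Z) applied to $(1-s)y_0+sy_1-\omega_R$. Hence $D(\omega_R)\ge0$, a contradiction. ∎

### 4.2. Intersections as winding numbers

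**Lemma 4.3.** *Let $\gamma_0,\gamma_1$ be paths from $v$ to $w$ in $\mathcal P\setminus\{\omega\}$. For $j=0,1$, assume that the sign ($+$, $0$ or $-$) of $\gamma_j(s)-\omega$ at $x=j$ does not depend on $s$. Then*

$$z(v-\omega)-z(w-\omega)=2\operatorname{wind}(\gamma_1-\gamma_0,\omega).$$

*Proof.* Let $\theta_v(x)$ be a continuous argument of $Z_xv-Z_x\omega$. The zeros of $v-\omega$ are the points where $\theta_v\in\pi\mathbb Z$, and $\theta_v'=1$ there. With $\mu(\theta)=\frac12(\lfloor\theta/\pi\rfloor+\lceil\theta/\pi\rceil)$, we get

$$\mu(\theta_v(1))-\mu(\theta_v(0))=z(v-\omega)+\tfrac12\#\{j\in\{0,1\}:v(j)=\omega(j)\}.$$

Define $\theta_w$ by continuing $\theta_v$ along $\gamma_0$. It satisfies the analogous identity, with the same last term. The sign assumption gives $\mu(\theta_w(0))=\mu(\theta_v(0))$.

Continuing $\theta_v(1)$ along $\gamma_1$ instead leaves $\mu$ unchanged and leads to $\theta_w(1)+2\pi\operatorname{wind}(\gamma_1-\gamma_0,\omega)$. Subtracting the two identities gives the result. ∎

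### 4.3. Existence of falls

An element of $\mathcal P$ is *nondegenerate* if the linearized stationary equation has no nonzero solution vanishing at $0$ and $1$.

The next proposition is a variant of the connection theorems of Fiedler–Rocha [6] and Wolfrum [15]. We give a direct proof, since we need Dirichlet conditions and a bound on the orbit. Degree arguments for connecting orbits originate with Brunovský and Fiedler [3], and zeros of a difference of solutions are also prescribed in [9].

**Proposition 2.** *Let $v\ne w$ in $\mathcal P$ have the same boundary values $c_0,c_1\in(m,M)$, with $c_0=0$ if $\Gamma=\{1\}$. Assume that all elements of $\mathcal P$ with these boundary values are nondegenerate. Assume also that the loop $\ell=\sigma_1(v,w)-\sigma_0(v,w)$ lies in $\mathcal O$ and has nonnegative winding number around every point off it. Then $v$ falls onto $w$ for (1.2).*

*Proof.* By Lemmas 4.3 and 4.1(ii),

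$$z(v-\omega)\ge z(w-\omega)\quad\text{for }\omega\notin\ell,\qquad\text{with equality for }\omega\in\mathcal T.\tag{4.2}$$

Let $x_1<\dots<x_k$ be the interior zeros of $w-v$, and let $\varsigma_j$ be its sign near the endpoint $j$. We say that a $C^1$ function has *type $k$* if it vanishes at $0$ and $1$, has exactly $k$ interior zeros, has no multiple zero in $[0,1]$, and has sign $\varsigma_0$ near $0$.

*Step 1.* **Two consequences of (4.2).** Let $e\in\mathcal P$ be such that $w-e$ has type $k$. By nondegeneracy and the inverse function theorem, there is a $C^1$ family $e_s\in\mathcal P$ with $e_0=e$ and boundary values $c_j+s\varsigma_j$. For small $s>0$, we have $e_s\notin\ell$ and $z(w-e_s)=k+2$, since one zero appears near each endpoint. Hence $z(e_s-v)\ge k+2$.

If $e-v$ had type $k$, we would instead have $z(e_s-v)=k$. Therefore

$$\text{there is no }e\in\mathcal P\text{ such that both }e-v\text{ and }w-e\text{ have type }k.\tag{4.3}$$

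Now take $e=v$. The $C^1$ limit of $(e_s-v)/s$ solves the equation linearized at $v$. It is nonzero at the endpoints and has simple zeros, so it has at least $k+2$ interior zeros. By Sturm–Liouville theory, the first $k+1$ Dirichlet eigenvalues of the linearized operator satisfy $\lambda_0<\dots<\lambda_k<0$.

Let $\phi_0,\dots,\phi_k$ be the eigenfunctions, orthonormal in $L^2(\rho\,dx)$, with $\phi_k$ of type $k$. Put $V_j=\operatorname{span}(\phi_0,\dots,\phi_j)$. By Sturm's theorem, nonzero elements of $V_j$ have at most $j$ interior zeros.

*Step 2.* **A degree argument.** Consider the hemisphere

$$\mathcal H=\Big\{\phi=\sum_{j=0}^k\alpha_j\phi_j:\ \sum\alpha_j^2=1,\ \alpha_k\ge0\Big\}$$

and the energy $\mathcal E(y)=\int_0^1\rho\,(\frac12Ay_x^2+G(x,y))\,dx$, where $G_y=g$. For small $\varepsilon>0$ and all $\phi\in\mathcal H$, the function $w-v-\varepsilon\phi$ has type $k$, and $\mathcal E(v+\varepsilon\phi)<\mathcal E(v)$.

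Let $y^\phi$ solve (4.1) with datum $v+\varepsilon\phi$ and boundary values $c_0,c_1$. It is global because $g$ is bounded. Set

$$\Pi_t(\phi)=\big(y^\phi(t,x_i)-v(x_i)\big)_{1\le i\le k}\in\mathbb R^k.$$

If $k\ge1$, then $\partial\mathcal H$ is the unit sphere of $V_{k-1}$. On it, $y^\phi(t)-v$ has at most $k-1$ interior zeros, so $\Pi_t\ne0$ for all $t\ge0$. Moreover, $\Pi_0|_{\partial\mathcal H}$ is the restriction of a linear isomorphism. By the Brouwer degree, for each $T>0$ there is $\phi^T\in\mathcal H$ with $\alpha_k>0$ and $\Pi_T(\phi^T)=0$. If $k=0$, take $\phi^T=\phi_0$.

Write $y=y^{\phi^T}$. Since $v(x_i)=w(x_i)$, both $y(T)-v$ and $w-y(T)$ vanish at all the $x_i$. By Lemma 3.1, both differences have exactly $k$ interior zeros and no multiple zero for $0<t<T$. The same lemma shows that $\phi^T$ changes sign $k$ times. By continuity from $t=0$, the function $w-y(t)$ has type $k$.

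To find the signs of $y(t)-v$, consider the linear solution $\sum\alpha_je^{-\lambda_jt}\phi_j$ through $\phi^T$. It has type $k$ as $t\to-\infty$, because $\alpha_k>0$, and it has $k$ zeros at $t=0$. By Lemma 3.1, it has type $k$ for all $t<0$. Thus $\phi^T$ has the same succession of signs as $w-v$. Consequently $y(t)-v$ also has type $k$ for $0<t<T$.

*Step 3.* **Convergence to $w$.** Let $\phi$ be a limit point of $\phi^T$ as $T\to\infty$, and now put $y=y^\phi$. Its orbit is relatively compact in $C^1$, and $\frac{d}{dt}\mathcal E(y)=-\int\rho y_t^2$. The equilibria are isolated, so $y(t)$ converges in $C^1$ to some $e\in\mathcal P$. We have $e\ne v$ because $\mathcal E(e)<\mathcal E(v)$.

Both $e-v$ and $w-e$ are $C^1$ limits of functions of type $k$. If $e\ne w$, both have only simple zeros, and hence have type $k$. This contradicts (4.3), so $e=w$.

*Step 4.* **Removal of the truncation.** Let $\mathcal T_0\subset\mathcal T$ be the compact set of solutions having a critical point with value $m$ or $M$. Since $v\notin\mathcal T_0$, the quantity $|v-\omega|+|v'-\omega'|$ has a positive lower bound on $[0,1]\times\mathcal T_0$. For small $\varepsilon$, therefore, $y(0)$ takes its values in $(m,M)$, and (Z) and (4.2) give

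$$z(y(0)-\omega)=z(v-\omega)=z(w-\omega)\qquad\text{for all }\omega\in\mathcal T_0.$$

Suppose that $y$ reaches $m$ or $M$ at a first time $t_0$. It does so at an interior critical point, so $y(t_0)-\omega$ has a multiple zero for some $\omega\in\mathcal T_0$. Then $z(y(t)-\omega)<z(w-\omega)$ for $t>t_0$. This is impossible, since $y(t)\to w$ and the zeros of $w-\omega$ are simple.

Thus $y$ solves (1.2). As $\varepsilon$ is arbitrarily small, $v$ falls onto $w$. ∎

## 5. Sufficiency of the barrier condition

Proposition 2 requires a winding number to be nonnegative everywhere, whereas (b) only concerns barriers. The following lemma, proved in the Appendix, closes this gap. Related positivity conditions occur in combinatorial Floer homology [5].

**Lemma 5.1.** *Let $\Sigma\subset\mathbb C$ be an open horizontal strip. Let $\gamma:[0,1]\to\mathbb C$ be a simple, piecewise $C^1$ arc with ends in $\Sigma$, which meets $\partial\Sigma$ only in finitely many transversal crossings. Let $\beta$ be a path in $\Sigma$ with the same ends. Assume that $N=\operatorname{wind}(\beta-\gamma,\cdot)$ is nonnegative on $\partial\Sigma\setminus\gamma$.*

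*Then there are finitely many disjoint intervals $[s_i,t_i]\subset(0,1)$ such that:*

*(i) $\gamma(s)\in\Sigma$ for $s$ outside these intervals;*

*(ii) the segment $S_i$ from $\gamma(s_i)$ to $\gamma(t_i)$ lies in $\partial\Sigma$, and $N\ge1$ on $S_i\setminus\gamma$;*

*(iii) the loop $S_i-\gamma|_{[s_i,t_i]}$ has nonnegative winding number around every point off it.*

*Proof of Theorem 1.3.* We have proved (a)⇒(b), and Theorem 1.2 gives (c)⇒(a). Assume (b), and fix $R$ as in Lemma 4.2. For $j\in\Gamma$, choose

$$0<c_j^-<1/R,\qquad R<c_j^+<M,\qquad \Sigma_j=\{\omega\in\mathcal P:\ c_j^-<\omega(j)<c_j^+\}.$$

We choose $c_1^\pm$ last, by Sard's theorem. They are to be regular values of the maps $\omega'(0)\mapsto\omega(1)$ obtained by fixing $\omega(0)=c_0^\pm$, or $\omega(0)=0$ if $\Gamma=\{1\}$. All solutions with these boundary values are then nondegenerate.

Put $\beta=\sigma_1(y_0,y_1)$, which lies in $\Sigma_1\cap\mathcal O$.

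*Step 1.* **Choice of an arc for one control.** If $\Gamma=\{1\}$, take $\gamma=\sigma_0(y_0,y_1)\subset\mathcal O$. It is transversal to $\partial\Sigma_1$. We claim that

$$N:=\operatorname{wind}(\beta-\gamma,\cdot)\ge0\quad\text{on }\partial\Sigma_1\setminus\gamma.\tag{5.1}$$

The function $N$ is constant on each component $I$ of this set, and zero on the unbounded ones. A bounded component has an endpoint $\omega_*\in\gamma$, and $D(\omega_*)\ge0$ by Lemma 4.2. When $\omega_*$ is replaced by a nearby $\omega\in I$, the interior zeros of $y_i-\omega_*$ persist, and at most one new zero appears, near $x=0$. Lemma 4.3 gives $2N(\omega)=D(\omega)\ge-1$. Since $N$ is an integer, (5.1) follows.

*Step 2.* **Choice of an arc for two controls.** If $\Gamma=\{0,1\}$, the open set $\Sigma_0\cap\mathcal O$ contains $\sigma_0(y_0,y_1)$. It therefore contains simple arcs from $y_0$ to $y_1$ which are polygonal in the coordinate $Z_1$ and have no vertex on $\partial\Sigma_1$. Let $\gamma$ be such an arc with the fewest crossings of $\partial\Sigma_1$.

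We claim that (5.1) holds again. Suppose that $N<0$ on a component $I$, which is then bounded. Lemma 4.1(ii) gives $I\subset\mathcal O$. Also $I\subset\Sigma_0$, because Lemmas 4.2 and 4.3 give $2N=D\ge0$ at any point of $I\setminus\Sigma_0$. The endpoints of $I$ are points $\gamma(s),\gamma(t)$ with $s<t$, so $\bar I\subset\Sigma_0\cap\mathcal O$.

For small $\varepsilon$, replace $\gamma|_{[s-\varepsilon,t+\varepsilon]}$ by its chord. The new path stays in $\Sigma_0\cap\mathcal O$. At least two crossings are removed and at most one is created. Erasing loops, we contradict the minimality of $\gamma$.

*Step 3.* **Decomposition of the arc.** In both cases, apply Lemma 5.1 in the coordinate $Z_1$. The closed subarcs between the exceptional intervals lie in $\mathcal O$, and their boundary values belong to $[c_j^-,c_j^+]$ for $j\in\Gamma$. By Lemma 4.1(iii), they are paths in $\mathscr S_*$.

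It remains to join by a chain the ends $v,w$ of an exceptional subarc $\tilde\gamma$. We know that $v(1)=w(1)\in\{c_1^\pm\}$ and that

$$\sigma_1(v,w)\subset\mathcal O,\qquad \operatorname{wind}(\sigma_1(v,w)-\tilde\gamma,\cdot)\ge0.\tag{5.2}$$

The inclusion follows from Lemmas 5.1(ii) and 4.1(ii).

If $\Gamma=\{1\}$, then $\tilde\gamma=\sigma_0(v,w)$, and $v$ falls onto $w$ by Proposition 2.

If $\Gamma=\{0,1\}$, apply Lemma 5.1 once more, with the strip $\Sigma_0$, the arc $\sigma_1(v,w)$, and the path $\tilde\gamma\subset\Sigma_0$ in the role of $\beta$. We use the coordinate $-\overline{Z_0}$, which reverses the orientation, so (5.2) gives the required sign. Transversality follows from nondegeneracy.

As before, the ordinary subarcs are paths in $\mathscr S_*$. Each exceptional subarc has the form $\sigma_1(v',w')$, where $v'(0)=w'(0)\in\{c_0^\pm\}$ and $\sigma_0(v',w')\subset\mathcal O$. In the original orientation, the loop $\sigma_1(v',w')-\sigma_0(v',w')$ has nonnegative winding numbers. By Proposition 2, $v'$ falls onto $w'$. This proves (c).

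*Step 4.* **Reversible transfers.** Suppose that each state can be steered to the other. For large $R$, Lemma 4.2 applies in both directions. Steps 1 and 2, applied to $\gamma$ and to its reverse, give $N=0$ on $\partial\Sigma_1\setminus\gamma$. Since $N$ jumps at each crossing, there is no crossing. Thus $\gamma$ is a path of steady states satisfying (1.1). The converse follows from Theorem 1.2. ∎

## 6. Explicit criteria

*Proof of Corollary 1.* For large $R$, the arc $\gamma$ of Step 1 consists of the functions $\omega_p$ and misses the upper line of $\partial\Sigma_1$. It crosses the lower line at $2l$ points close to the distinct real numbers $Z_1\omega_{q_i}=\omega_{q_i}'(1)$. The crossing is downward exactly when $i$ is odd.

At a point of that line, $N$ equals the number of downward crossings to its right minus the number of upward ones. Hence (1.4) is equivalent to (5.1). Step 1 shows that (b) implies (5.1), and Step 3 shows that (5.1) implies (c). ∎

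*Proof of Corollary 2.* Necessity follows from the barrier $\omega=0$.

Let $W''+W^3=0$, $W(0)=0$, $W'(0)=1$, and let $\tau$ be the first positive zero of $W$. Then $\omega_{\pm\lambda^2}(x)=\pm\lambda W(\lambda x)$ for $\lambda\ge0$. The components of $\mathscr S_+$ are therefore

$$C_k=\{\omega_p:\ k^2\tau^2<(-1)^kp<(k+1)^2\tau^2\},\qquad k\ge0,$$

and $z=k$ on $C_k$. It suffices to pass from $C_k$ to $C_{k-1}$.

The zeros of $p\mapsto\omega_p(1)$ are the numbers $(-1)^jj|j|\tau^2$, $j\in\mathbb Z$. They are simple, and the corresponding slopes at $x=1$ are $j|j|\tau^2$. On the way from $C_k$ to $C_{k-1}$ we meet those with $-k<j\le k$. The first has $j=k$, and the parity of $j$ alternates along the way.

The odd-numbered zeros are thus those with $j\equiv k \pmod 2$. When ordered by decreasing slope, the zeros are alternately odd-numbered and even-numbered, beginning with an odd-numbered one. Hence (1.4) holds. ∎

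## 7. Conclusions and open problems

Uniform positivity along the path is unnecessary in every dimension. Under the one-dimensional assumptions of Theorem 1.3, intersections with barriers are the only obstruction, and paths and falls account for every possible transfer.

### 7.1. Higher dimensions

For $n\ge2$, we have proved only that a chain is sufficient. We do not know whether it is necessary, since Lemma 3.1 has no counterpart there.

### 7.2. The remaining assumptions

Assumption (H) is used only to remove the truncation. We do not know whether it can be dropped. Initial or final states with zero boundary value are not covered by either theorem.

## 8. Appendix

### 8.1. Proof of Lemma 5.1

*Step 1.* **Pairing the crossings.** Traverse each line of $\partial\Sigma$ from left to right. The function $N$ starts and ends at $0$, stays nonnegative, and jumps by $\pm1$ at each crossing. Pair each jump from $k-1$ to $k$ with the next jump from $k$ to $k-1$. We call the segment between them a *bridge of height $k$*.

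Every crossing is an end of exactly one bridge. Bridges of equal height are disjoint, and $N\ge k\ge1$ on a bridge of height $k$.

*Step 2.* **The pairs are not interlaced along $\gamma$.** By the Schoenflies theorem, some homeomorphism $H$ of the Riemann sphere maps $\gamma$ onto $[0,+\infty]$. Off $\gamma$, take $\arg H\in(0,2\pi)$. At every crossing, $N$ is larger by one on the right of $\gamma$ than on its left. Hence, after replacing $H$ by $\overline H$ if necessary,

$$\Lambda=\log|H|+i(\arg H+2\pi N)$$

extends continuously to $\partial\Sigma$. It satisfies $e^\Lambda=H$.

On a bridge of height $k$, the function $\Lambda-2\pi ik$ describes a path in the closed upper half-plane. Its ends are real and have the form $\log H(\gamma(s))$, a strictly monotone function of $s$.

The paths of distinct bridges are disjoint. Indeed, by injectivity of $H$, a common point would come from the same point of $\partial\Sigma$, and then the heights would be equal. Disjoint paths in a half-plane cannot have interlaced ends on its boundary. So the parameter pairs of two bridges are never interlaced.

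*Step 3.* **Choice of the intervals.** Let $s_1$ be the first crossing parameter and $t_1$ its partner. By Step 2, the crossings in $[s_1,t_1]$ are paired among themselves. Each line is therefore crossed an even number of times in this interval, and $\gamma$ lies in $\Sigma$ just after $t_1$. Repeat with the next crossing $s_2$, and so on. This gives (i). It also gives (ii), since each $S_i$ is a bridge.

*Step 4.* **Positivity.** For small $\varepsilon$, close $\gamma|_{[s_i-\varepsilon,t_i+\varepsilon]}$ by its chord, which lies in $\Sigma$. Let $N_i^*$ be the winding number of this loop, oriented as in (iii). Along $\partial\Sigma$, it has the same jumps as $N$ at the crossings in $[s_i,t_i]$, and no others. It is therefore the sum of the indicator functions of the corresponding bridges. In particular, $N_i^*\ge1$ on $S_i\setminus\gamma([s_i,t_i])$.

Let $N_i$ be the winding number in (iii). Outside $\overline\Sigma$ we have $N_i=N_i^*$. Near a point of $S_i\setminus\gamma([s_i,t_i])$, it follows that $N_i\ge1$ on the outer side of $S_i$ and $N_i\ge0$ on the inner side.

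Every component of the complement of the loop has such a point on its boundary, because the simple arc $\gamma([s_i,t_i])$ does not separate the plane. This proves (iii). ∎

### 8.2. Verification of (H)

Suppose that $A$ is constant, $b=0$ and $f=F'(y)$. The quantity $\frac A2\omega'^2-F(\omega)$ is conserved. Its modulus is at most some $C_R$ if $|\omega|+|\omega'|\le R$ somewhere. If $F$ is unbounded on $(R,\infty)$, choose $M>R$ with $|F(M)|>C_R$. Otherwise $|\omega'|$ is uniformly bounded wherever $\omega>R$. These solutions then have a common upper bound, and any larger $M>R$ will do. The choice of $m$ is symmetric.

Suppose that $yf(x,y)\ge0$ for $|y|\ge R_0$, and take $M=-m>\max(R,R_0)$. Since $(\rho A\omega')'=\rho f$, a solution with a critical point at level $M$ stays at or above $M$. Likewise, one with a critical point at level $m$ stays at or below $m$.

Finally, suppose that all solutions extend to $[0,1]$. By continuous dependence, those with $|\omega|+|\omega'|\le R$ somewhere are uniformly bounded. It suffices to take $M=-m$ above this bound. ∎
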